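# Tensor Programs without Gaussianity or Smoothness: A Sharp Master Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** How little must one know about the initial weights of a wide network to compute its limit under an optimizer like Adam? The NE⊗OR⊤ Master Theorem of Yang and Littwin needs either Gaussian matrices, or matrices with all moments together with $C^\infty$ nonlinearities. We show that pseudo-Lipschitz nonlinearities and moments of every order below 4 suffice, with the full rate $n^{-1/2+o(1)}$. For iid entries this moment condition is also necessary. We find the exact thresholds for almost sure and $L^p$ convergence as well. With bounded fourth moments, the rate improves to $n^{-1/2}\operatorname{polylog} n$. A second Master Theorem admits discontinuous nonlinearities, such as the derivative of relu. These results rest on a substitute for Gaussian conditioning that works for non-Gaussian matrices and never differentiates the program.

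# 1 Introduction

In the Tensor Programs framework, one writes the training of a network as a program, and a *Master Theorem* returns the infinite-width limit of every scalar it computes. Yang and Littwin [YL] brought adaptive optimizers into this framework with the language NE⊗OR⊤. Their results rest on [YL, Theorem 2.6.10], which has two halves. One allows pseudo-Lipschitz nonlinearities but requires Gaussian matrices. The other allows non-Gaussian matrices but requires moments and derivatives of all orders.

**Must Universality Be Paid For with Smoothness?** The two halves reflect two methods. Gaussian conditioning needs little regularity, but relies on rotation invariance. Interpolation between entry laws needs no invariance, but differentiates the whole program. We show that the theorem itself involves no such trade-off. For iid entries there is a dichotomy: either every pseudo-Lipschitz program converges at rate $n^{-1/2+o(1)}$, or some power iteration already diverges.

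**Conditioning without Gaussianity.** A program sees an $n\times n$ matrix only through $O(n)$ adaptively chosen linear measurements. We blur these slightly and bound their joint density. Roughly, the bound says that any event of Gaussian probability below $\exp(-\operatorname{polylog} n)$ remains negligible for the non-Gaussian matrix. This is enough to detect deviations of size $n^{-1/2}\operatorname{polylog} n$.

**Contributions**

- Theorem 2.4 contains both halves of the Master Theorem of [YL], weakens their hypotheses, and sharpens their rate. Its proof also covers initial scalars that converge arbitrarily slowly, a case only sketched in [YL, §4.9.1].
- Theorem 2.5 shows that our moment thresholds 4, 6 and $\infty$ cannot be lowered.
- Theorem 2.6 allows discontinuous nonlinearities. It gives the neural tangent limit of relu networks trained by Adam, and their maximal update limit when no limiting preactivation has an atom at 0.

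## 1.1 Related Work

**Tensor Programs.** Yang [Y] treats polynomially bounded measurable nonlinearities for Gaussian programs without scalars or outer products. Golikov and Yang [GY] prove the smooth non-Gaussian theorem that [YL] extends. Quantitative Gaussian limits appear in [AMT, M]. Wen et al. [W+] prove a central limit theorem for smooth Gaussian programs in which scalars never enter a matrix product. Within that class, their conclusion is finer than ours. Bergna et al. [B+] handle relu under Gaussian initialization, assuming a smoothing condition.

**Universality of First-Order Methods.** Universality for message passing and related iterations is known under sub-Gaussian or all-moment assumptions [BLM, CL, WZF, H]. The closest result on moments is that of Dwivedi and Kim [DK]. They prove convergence in probability for rectangular message passing with globally Lipschitz $C^1$ nonlinearities and test functions of quadratic growth, assuming uniformly integrable fourth powers. For square matrices, we allow an infinite fourth moment, any polynomial growth, and outer products, and we obtain the optimal exponent in the rate.

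**Borrowed Techniques.** Gaussian conditioning comes from [Bo, BM]; see [R] for a coupling version. The factorization of the likelihood of adaptive measurements is standard in query lower bounds [SER]. Tilting followed by Fourier inversion is classical, and is used in high dimension in [BH]. Transferring concentration through a likelihood ratio is the strategy of [DLZ] for Langevin dynamics. We also use the perturbation trick of [BMN], a leave-one-out argument as in [BHX, H], and the idea from [YL] of tracking errors of nearly constant Euclidean norm. The new ingredients are Theorems 4.3 and 4.6.

## 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The average over a multi-index $\beta\in[n]^r$ is $\langle\cdot\rangle_\beta$, and $(x,y)_n=x\cdot y/n$. Functions act on $n\times k$ matrices row by row.

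In any dimension, $\gamma$ is the standard Gaussian measure or its density, and $\gamma_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. A function is *pseudo-Lipschitz* if $|\psi(u)-\psi(v)|\le C|u-v|(1+|u|+|v|)^C$ for some $C$. In a given mode of convergence, $Y=\tilde O(n^{-1/2})$ means $n^{1/2-\epsilon}Y\to0$ for every $\epsilon>0$.

# 2 Exposition of Main Results

## 2.1 The Language and the Setup

**Definition 2.1** ([YL]). A *program* starts from finitely many matrices $W\in\mathbb R^{n\times n}$, vectors $\mathbf x^0$ in $\mathbb R^n$, and scalars $\mathbf c^0$. It runs a fixed finite list of instructions. With $\mathbf x,\mathbf c$ denoting the vectors and scalars so far, each instruction is one of the following.

- **Avg:** append the scalar $\langle x_\alpha\rangle_\alpha$, for a vector $x$.
- **MatMul:** append the vector $Ux$, where $U$ is one of the symbols $W,W^\top$.
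- **OuterNonlin:** append the vector $y_\alpha=\langle\psi(\mathbf x_\alpha;\mathbf x_{\beta_1};\dots;\mathbf x_{\beta_r};\mathbf c)\rangle_\beta$, where $r\ge0$ and $\psi$ is Borel.

**Setup 2.2.** All entries of the matrices and initial vectors are independent. The initial vectors are standard Gaussian. Each *normalized entry* $X=\sqrt n\,W_{\alpha\beta}$ has mean 0 and variance 1, and its law may depend on $n,W,\alpha,\beta$. The initial scalars may depend on everything else. Put
$$\nu_p=\sup_{n,W,\alpha,\beta}\mathbb E|X|^p,\qquad p_*=\sup\{p:\nu_p<\infty\},\qquad \mathsf m=\max_{W,\alpha,\beta}|W_{\alpha\beta}|.$$
Different widths may be coupled arbitrarily. The matrices are *nested* if each $\sqrt n\,W$ is the upper left corner of a single infinite array.

## 2.2 Limit Objects

**Definition 2.3** (Kets, [YL]). Each vector $x$ has a random variable $|x\rangle$, and each scalar $c$ has a number $\mathring c$. Write $\langle x|y\rangle=\mathbb E|x\rangle|y\rangle$, interpreted as a matrix for lists of vectors.

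- **Init:** $|\mathbf x^0\rangle$ is standard Gaussian and $\mathring{\mathbf c}^0=0$.
- **Avg:** $\mathring c=\mathbb E|x\rangle$.
- **OuterNonlin:** $|y\rangle$ is the expectation of $\psi(|\mathbf x\rangle;|\mathbf x\rangle^1;\dots;|\mathbf x\rangle^r;\mathring{\mathbf c})$ over independent copies $|\mathbf x\rangle^1,\dots,|\mathbf x\rangle^r$.
- **Hat:** the variables $|\widehat{Ux}\rangle$ are centered, jointly Gaussian and independent of $|\mathbf x^0\rangle$. The covariance of $|\widehat{Ux}\rangle$ and $|\widehat{U'y}\rangle$ is $\langle x|y\rangle$ if $U,U'$ are the same symbol, and 0 otherwise.
- **Dot:** if $\mathbf y$ lists the vectors previously multiplied by $U^\top$, then
$$|Ux\rangle=|\widehat{Ux}\rangle+|\mathbf y\rangle\langle\mathbf y|\mathbf y\rangle^+\langle\widehat{U^\top\mathbf y}|x\rangle,$$
where $+$ denotes the pseudo-inverse.

This is the derivative-free form of the Dot rule [YL, Remark 2.6.6]. We write $\mathring{\mathbf c}(\theta)$ for the limits obtained from $\mathring{\mathbf c}^0=\theta$ instead of 0.

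## 2.3 The Master Theorem

**Theorem 2.4** (Master Theorem). *Consider a program in Setup 2.2 with pseudo-Lipschitz nonlinearities.*

1. *If $p_*\ge4$ and $\mathbf c^0\to0$ in probability, then $\mathbf c\to\mathring{\mathbf c}$ in probability.*
2. *Suppose $p_*\ge6$, or $p_*\ge4$ and the matrices are nested. If $\mathbf c^0\to0$ almost surely, then $\mathbf c\to\mathring{\mathbf c}$ almost surely.*
3. *If $p_*=\infty$ and $\mathbf c^0\to0$ in every $L^p$, $p<\infty$, then $\mathbf c\to\mathring{\mathbf c}$ in every such $L^p$.*
4. *In each of these cases, if $\mathbf c^0=\tilde O(n^{-1/2})$ in the stated mode, then $\mathbf c-\mathring{\mathbf c}=\tilde O(n^{-1/2})$ in that mode.*
5. *If $\nu_4<\infty$ and $|\mathbf c^0|\le n^{-1/2}\log^2n$, then*
$$|\mathbf c-\mathring{\mathbf c}|\le n^{-1/2}\log^Cn$$
*with probability tending to 1, where $C$ depends only on the program. If also $\nu_6<\infty$, this holds almost surely for all large $n$.*

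Both setups of [YL] have $p_*=\infty$. The condition $p_*\ge4$ allows an infinite fourth moment and unbounded operator norms. No covariance is assumed nonsingular. The exponent $1/2$ is optimal, as the average of an initial vector shows. The moment thresholds are optimal too.

**Theorem 2.5** (Sharpness). *Let the normalized entries be iid with a fixed law, and let $g$ be an initial vector. Consider the program scalars $c_k=|(W^\top W)^kg|^2/n$.*

1. *If $p_*<4$, some $c_k$ is not bounded in probability.*
2. *If $p_*<6$ and different widths are sampled independently, some $c_k$ has $\limsup_n c_k=\infty$ almost surely.*
3. *If $p_*<\infty$, some $c_k$ has infinite mean at every width.*

## 2.4 Discontinuous Nonlinearities

**Theorem 2.6** (Master Theorem, Discontinuous Case). *Consider a program in Setup 2.2 with $p_*\ge4$. Assume that each nonlinearity $\psi$ is almost surely continuous at the random point $(|\mathbf x\rangle;|\mathbf x\rangle^1;\dots;|\mathbf x\rangle^r;\mathring{\mathbf c})$. Assume also that, for $\mathbf c$ near $\mathring{\mathbf c}$,*
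$$|\psi(u_0;\dots;u_r;\mathbf c)|\le C(1+|u_0|)\prod_{i=1}^r(1+|u_i|)^2.\tag{1}$$
*Then $\mathbf c\to\mathring{\mathbf c}$ almost surely on the event that $\mathbf c^0\to0$ and every $\|W\|$ stays bounded. If $\mathbf c^0\to0$ in probability and $\mathbb P(\max_W\|W\|>B)\to0$ for some $B$, then $\mathbf c\to\mathring{\mathbf c}$ in probability.*

For iid normalized entries with a fixed law of finite fourth moment, $\|W\|\to2$ in probability [YBK]. So the last condition holds for them.

**Remark** (Polynomial Growth Is Not Enough). Let $W$ be Gaussian, let $g$ be an initial vector, and let $\theta=1/n$ be an initial scalar. Put $y=\mathbf 1(|g|\le\theta)$, $h=W^\top y$ and $x=\operatorname{sgn}(h)|h|^{1/2}$, entrywise. The continuity hypothesis holds, and $|Wx\rangle=0$. With probability bounded below, however, $y$ is a basis vector $e_\alpha$ and $(Wx)_\alpha=\sum_\beta|W_{\alpha\beta}|^{3/2}\asymp n^{1/4}$. The average eighth power of $Wx$ then diverges.

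## 2.5 Maximal Update and Neural Tangent Limits

Consider the perceptron $h^1=w^1\xi$, $h^l=W^lx^{l-1}$, $x^l=\phi(h^l)$ with $L$ hidden layers. The columns of $\xi$ are finitely many nonzero inputs. The backward pass is
$$dx^L=w^{L+1}\mathbf 1^\top,\qquad dh^l=\phi'(h^l)\odot dx^l,\qquad dx^{l-1}=W^{l\top}dh^l.$$
Initially $w^1,w^{L+1}$ are standard Gaussian, and the $W^l$ follow Setup 2.2.

Given the error signal $\chi_t=\varepsilon_t(f_t)$, put $g_t^l=dh_t^l\operatorname{Diag}(\chi_t)x_t^{l-1\top}$, with $x^0=\xi$ and $dh^{L+1}=\mathbf 1^\top$. Write $Q_t^l$ for the entrywise update $Q_t^l(g_0^l,\dots,g_t^l)$, learning rate included. Step $t$ subtracts $\vartheta Q_t^1$ from $w^1$, $\vartheta Q_t^{L+1\top}$ from $w^{L+1}$, and $\vartheta Q_t^l/n$ from $W^l$. The two parametrizations of [YL] are:

- **μP:** $\vartheta=1$ and $f_t=w_t^{L+1\top}x_t^L/n$.
- **NTP:** $\vartheta=n^{-1/2}$ and $f_t=(w_t^{L+1\top}x_t^L-w_0^{L+1\top}x_0^L)/\sqrt n$. We subtract the initial output, as in the experiments of [YL].

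**Corollary 2.7.** *In each case below, $f_t$ converges in probability to the μ-limit of [YL, §2.7] in μP, and to the neural tangent limit of [YL, §2.4] started from 0 in NTP.*

1. *The functions $\phi',\varepsilon_t,Q_t^l$ are pseudo-Lipschitz and $p_*\ge4$. Here the error is $\tilde O(n^{-1/2})$.*
2. *The activation is relu, $\varepsilon_t$ is continuous, $Q_t^l$ is continuous with at most linear growth, and the normalized entries are iid with a fixed law of finite fourth moment. In μP only, assume also that no preactivation ket has an atom at 0.*

Case 2 includes SGD, momentum, and Adam with $\epsilon>0$. We claim no rate in this case, and we do not claim that its no-atom condition always holds.

## 2.6 Proof Sketch

**Core Insight.** Suppose we observe $z^j=A_j\omega+\text{noise}$, where $\omega$ lists the matrix entries and $A_j$ depends on earlier observations. When we evaluate the density of $z$ at a point, every $A_j$ is frozen. So a local limit bound for a *fixed* linear map controls the adaptive process. Third moments contribute a correction to the log-density that can be of order $\sqrt n$. Under the Gaussian law, however, this correction is a martingale with polylogarithmic increments.

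**Part 1** (§§4.2–4.4). Using this, we build from the actual matrices a nearly Gaussian $n\times k$ matrix $z$.

**Part 2** (§§4.5–4.8). Each ket is a function of $k$ independent Gaussians. Evaluated on the rows of $z$, the kets satisfy every instruction up to a small error. Deterministic stability arguments then compare them with the true vectors.

# 3 Proofs of Sharpness and of the Infinite-Width Limits

## 3.1 Proof of Theorem 2.5

Let $v$ be a top right singular vector of $W$, chosen as a measurable function of $W$. Then $N=v\cdot g$ is standard Gaussian and independent of $W$, and
$$c_k\ge\|W\|^{4k}N^2/n\ge\mathsf m^{4k}N^2/n.$$
Taking $4k>p_*$ proves 3.

For 1, choose $p\in(p_*,4)$ and put $\delta=2/p-1/2>0$. The sequence $n^2\mathbb P(|X|>n^{2/p})$ is unbounded, since otherwise $\mathbb P(|X|>t)=O(t^{-p})$ and $p_*\ge p$. So $\mathbb P(\mathsf m>n^\delta)\to1$ along a subsequence. Take $4k\delta\ge2$.

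For 2, choose $p\in(p_*,6)$ and put $\delta=3/p-1/2>0$. Since $\mathbb E|X|^p=\infty$, we have $\sum_nn^2\mathbb P(|X|>n^{3/p})=\infty$. The independent events $\{\mathsf m>n^\delta,\ |N|\ge1\}$ therefore have nonsummable probabilities, and occur infinitely often. Again take $4k\delta\ge2$. ∎

## 3.2 Proof of Corollary 2.7

We assume Theorems 2.4 and 2.6. The product
$$W_t^lx=W_0^lx-\vartheta\sum_{s<t}Q_s^lx/n$$
is a MatMul followed by an OuterNonlin with $r=1$, and so is the product with $W_t^{l\top}$. In μP, training is thus a program, and its ket rules are the μ-limit equations.

In case 1 its nonlinearities are pseudo-Lipschitz. In case 2, the summand $(Q_s^l)_{\alpha\beta}x_\beta$ grows linearly in row $\alpha$ and quadratically in row $\beta$, so it satisfies (1). So do the other instructions. The only discontinuous one is $\phi'(h)\odot dx$, which is continuous wherever $h\ne0$. The two theorems apply.

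In NTP, make $\vartheta$ an initial scalar. Write $u_t=u_0+\vartheta\Delta u_t$ for the outer weights, preactivations and activations. Then
$$\Delta h_t^l=W_0^l\Delta x_t^{l-1}-\frac1n\sum_{s<t}Q_s^lx_t^{l-1},\qquad \Delta x_t^l=\frac{\phi(h_0^l+\vartheta\Delta h_t^l)-\phi(h_0^l)}{\vartheta},$$
except that $\Delta h_t^1=-\sum_{s<t}Q_s^1\xi$. The output is $f_t=(\Delta w_t^{L+1\top}x_t^L+w_0^{L+1\top}\Delta x_t^L)/n$.

Define the quotient at $\vartheta=0$ as $\phi'(h_0^l)\odot\Delta h_t^l$. In case 1 it is pseudo-Lipschitz. In case 2 it has linear growth and is continuous at $\vartheta=0$ wherever $h_0^l\ne0$.

Since $\mathring\vartheta=0$, the forward and backward kets do not depend on $t$. For relu and an input $\xi^a$, the preactivation ket in layer $l$ is $\mathcal N(0,2^{1-l}|\xi^a|^2)$, which has no atom. So the two theorems apply again.

They also give $\langle y|Wx\rangle=\langle W^\top y|x\rangle$, as the limit of an exact identity. Hence, for each input and $2\le l\le L$,
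$$\langle dh^l|\Delta h_t^l\rangle=\langle dh^{l-1}|\Delta h_t^{l-1}\rangle-\sum_{s<t}\lim_n n^{-2}dh^{l\top}Q_s^lx^{l-1}.$$
These limits are the hidden-layer terms of the neural tangent operator. Summing over $l$ and adding the two outer layers gives the neural tangent equation. ∎

# 4 Proof of Master Theorem

## 4.1 Basic Tools

Besides the Chernoff and Hoeffding bounds, we use four standard facts [BoLM, T].

- **Gaussian concentration.** If $D$ is $\ell$-Lipschitz, then $\mathbb E_\gamma e^{2D}\le\exp(2\mathbb E_\gamma D+2\ell^2)$.
- **McDiarmid.** A function of at most $n$ independent variables, with differences bounded by $d$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nd^2)}$.
- **Bernstein.** Let $M\in\mathbb R^{n\times n}$ have independent centered entries of variance $1/n$, bounded by 1. For $K\ge6$ and fixed $x$, we have $\mathbb P(\|M\|>K)\le2ne^{-K}$ and $\mathbb P(|(Mx)_\alpha|>K\|x\|_\infty)\le2e^{-K}$.
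- **Riesz–Thorin.** Every matrix satisfies $\|Mt\|_4^4\le\|M\|^2\|M\|_{\infty\to\infty}^2\|t\|_4^4$.

**Lemma 4.1.** *For large $n$ and $R\ge\log n$, there is a continuous integrable $h\ge\gamma$ on $\mathbb R$ whose Fourier transform satisfies*
$$|\hat h(t)|\le(1+1/n)e^{-t^2/2}\mathbf 1_{|t|\le R}.$$

*Proof.* Fix a smooth even $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Let $\hat h_0(t)=e^{-t^2/2}\chi(t/R)$. Both $\hat\gamma-\hat h_0$ and its second derivative have $L^1$ norm $O(e^{-R^2/10})$. Hence $|\gamma-h_0|(x)\le Ce^{-R^2/10}/(1+x^2)$.

The sum of Fejér kernels
$$h_1(x)=\frac{1-\cos x}{x^2}+\frac{1+\cos x}{(x-\pi)^2}$$
is integrable, is at least a positive constant times $1/(1+x^2)$, and has Fourier support in $[-1,1]$. Take $h=h_0+C'e^{-R^2/10}h_1$. ∎

## 4.2 Adaptive Gaussian Comparison

In this section $n$ is large, every $C$ is an absolute constant, and
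$$\log n\le R\le n^{1/10},\qquad R^3/\sqrt n\le\sigma\le1/2.\tag{2}$$
The vector $\omega\in\mathbb R^N$ has independent coordinates with mean 0, variance 1, $\mathbb E\omega_e^4\le R$ and $|\omega_e|\le1/\sigma$. Put $\kappa_e=\mathbb E\omega_e^3$, so that $|\kappa_e|\le R$.

Call $A\in\mathbb R^{m\times N}$ *flat* if $0\le m\le Rn$, $AA^\top=(1-\sigma^2)I$, and every column has $\ell^1$ norm at most $R/\sqrt n$. Call $a\in\mathbb R^N$ a *probe* for $A$ if $Aa=0$, $|a|\le1$ and $\|a\|_\infty\le R/\sqrt n$.

Let $v_e$ be the squared Euclidean norm of column $e$, and define
$$S_A(w)=\tfrac16\sum_e\kappa_e(w_e^3-3w_ev_e).$$
For flat $A$ we have $\sum_ev_e\le m$ and $v_e\le R^2/n$, so $|v|^2\le R^3$. Consequently
$$|\nabla S_A(w)|\le R(\|w\|_\infty|w|+|v|)\le R^C\quad\text{if }\|w\|_\infty\le\frac{2R^2}{\sqrt n},\ \ |w|\le2R^2\sqrt n.\tag{3}$$

**Lemma 4.2** (Local Bound). *If $A$ is flat, $a$ is a probe and $z\in[-R,R]^m$, then*
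$$\mathbb E\big[e^{a\cdot\omega}\gamma_\sigma(z-A\omega)\big]\le\gamma(z)\exp\big(S_A(A^\top z)+R^C\big).$$

*Proof.* **Tilting.** Put $w=A^\top z+a$. The segment from $A^\top z$ to $w$ lies in the region of (3), and $\|w\|_\infty\le\sigma$. Let $\Lambda_e(s)=\log\mathbb Ee^{s\omega_e}$. Let $\mathbb E_w$ denote expectation under the product law with density $\prod_ee^{w_e\omega_e-\Lambda_e(w_e)}$ relative to that of $\omega$.

For $|s|\le\sigma$ we have $e^{s\omega_e-\Lambda_e(s)}\le3$. So the tilted fourth moments are at most $3R$, and $|\Lambda_e''''(s)|\le CR$. Therefore
$$\Lambda_e(w_e)=\tfrac12w_e^2+\tfrac16\kappa_ew_e^3+O(Rw_e^4),\qquad\tau_e:=\Lambda_e''(w_e)=1+\kappa_ew_e+O(Rw_e^2).$$

With $y=(1-\sigma^2)z-A\omega$, expanding the square gives
$$\gamma_\sigma(z-A\omega)=\gamma_\sigma(y)\exp\big(z\cdot A\omega-(1-\sigma^2/2)|z|^2\big).$$
Also $|w|^2=(1-\sigma^2)|z|^2+|a|^2$ and $\sum_ew_e^4\le R^C$. Together these yield
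$$\mathbb E\big[e^{a\cdot\omega}\gamma_\sigma(z-A\omega)\big]\le\exp\Big(-\tfrac12|z|^2+\tfrac16\sum_e\kappa_ew_e^3+R^C\Big)\,\mathbb E_w\gamma_\sigma(y).\tag{4}$$

**Fourier inversion.** Let $\omega_e'$ be an independent copy of $\omega_e$ under the tilted law. For every real $s$,
$$|\mathbb E_we^{is\omega_e}|^2=\mathbb E_w\cos\big(s(\omega_e-\omega_e')\big)\le1-\tau_es^2+2Rs^4\le e^{-\tau_es^2+2Rs^4}.$$
Put $M=A\operatorname{Diag}(\tau_e-1)A^\top$. Then $\sum_e\tau_e(A^\top t)_e^2=(1-\sigma^2)|t|^2+t^\top Mt$. Riesz–Thorin gives $\|A^\top t\|_4^4\le R^2\|t\|_4^4/n$.

Bound $\gamma_\sigma(y)$ by $\prod_i\sigma^{-1}h(y_i/\sigma)$, with $h$ from Lemma 4.1, and apply Fourier inversion:
$$\mathbb E_w\gamma_\sigma(y)\le(2\pi)^{-m/2}e^{R}\;\mathbb E_{t\sim\gamma}\Big[e^{-t^\top Mt/2}\prod_ie^{R^3t_i^4/n}\mathbf 1_{|t_i|\le R/\sigma}\Big].\tag{5}$$

**The Gaussian integral.** Split the last expectation by Cauchy–Schwarz. We have $\|M\|\le CR^3/\sqrt n\le1/4$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So the first factor is
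$$\det(I+2M)^{-1/4}\le\exp\big(-\tfrac12\operatorname{tr}M+m\|M\|^2\big)\le\exp\Big(-\tfrac12\sum_e\kappa_ew_ev_e+R^C\Big).$$
Here we used $\operatorname{tr}M=\sum_e(\tau_e-1)v_e$.

For $|t_i|\le R/\sigma$, condition (2) gives $2R^3t_i^4/n\le t_i^2/4$. Since $e^x\le1+xe^x$, the second factor is at most $(1+CR^3/n)^{m/2}\le e^{R^C}$.

Inserting these bounds in (5) and (4) proves the claim with $S_A(w)$ in place of $S_A(A^\top z)$. By (3), the two differ by at most $R^C$. ∎

Now let $z^0$ and $\zeta^1,\dots,\zeta^J$ be standard Gaussian vectors, independent of each other and of $\omega$. Here $z^0$ has any dimension, $\zeta^j\in\mathbb R^n$, and $0\le J\le R$. Given Borel maps $A_j$ with values in $\mathbb R^{n\times N}$, define
$$z^j=A_j(z^0,\dots,z^{j-1})\,\omega+\sigma\zeta^j.$$
Write $z=(z^0,\dots,z^J)$, and let $A_{\le j}(z)$ be the vertical stack of $A_1,\dots,A_j$.

**Theorem 4.3** (Adaptive Gaussian Comparison). *Let $E$ be a Borel set and $a(\cdot)$ a Borel map. Suppose that for each $z\in E$, we have $\|z\|_\infty\le R$, the matrix $A_{\le J}(z)$ is flat, and $a(z)$ is a probe for it. Then*
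$$\mathbb E\big[e^{a(z)\cdot\omega}\mathbf 1_E(z)\big]\le e^{R^C}\gamma(E)^{1/2}.$$

*Proof.* Given $\omega$, the density of $z$ is $\gamma(z^0)\prod_j\gamma_\sigma(z^j-A_j\omega)$. Put
$$u_j=\sum_{i=1}^jA_i^\top z^i,\qquad S_j=S_{A_{\le j}}(u_j),\qquad S_0=0.$$
Use Fubini, then Lemma 4.2 at each fixed $z$, then Cauchy–Schwarz. The left side is at most
$$e^{R^C}\int_Ee^{S_J}d\gamma\le e^{R^C}\gamma(E)^{1/2}\Big(\int_Ee^{2S_J}d\gamma\Big)^{1/2}.$$

Let $H_j$ be the set where $\|z^{\le j}\|_\infty\le R$ and $A_{\le j}$ is flat. These sets decrease with $j$, and $E\subseteq H_J$. Given $z^{<j}$, the section of $H_j$ in the variable $z^j$ is either empty or the cube $[-R,R]^n$. In the latter case, consider $D=S_j-S_{j-1}$ as a function of $z^j$.

If $G\sim\mathcal N(0,s)$, then
$$\mathbb E\big[(u+G)^3-3(u+G)(v+s)\big]=u^3-3uv.$$
Applying this to each coordinate $e$ gives $\mathbb E_\gamma D=0$.

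Let $\tilde D$ be $D$ composed with the projection onto the cube. By (3), $\tilde D$ is $R^C$-Lipschitz. Both $D$ and $\tilde D$ are bounded by $n^C(1+|z^j|)^3$, and they agree outside a set of measure at most $2ne^{-R^2/2}$. Hence $|\mathbb E_\gamma\tilde D|\le1$, and Gaussian concentration gives
$$\int_{[-R,R]^n}e^{2D}d\gamma\le e^{R^C}.$$
Integrating out $z^J,\dots,z^1$ in turn yields $\int_{H_J}e^{2S_J}d\gamma\le e^{JR^C}$. ∎

The bound does not depend on $\sigma$. This will let us choose the noise level after the other exponents.

## 4.3 Conventions and Truncation

From now on $K$ is a number such that every normalized entry satisfies
$$\mathbb E\big[X^2\min(X^2,n)\big]\le K,\qquad\log^2n\le K\le n^\eta.\tag{6}$$
Note that $X^2\min(X^2,n)\le|X|^pn^{2-p/2}$ for $2\le p\le4$. So if $p_*\ge4$, then $K=n^\eta$ satisfies (6) for any $\eta>0$ and large $n$. If $\nu_4<\infty$, so does $K=\log^2n$.

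The symbol $\mathsf P$ denotes a power $K^C$ that may change from line to line. Its exponent depends only on the program and on previously fixed exponents, never on $n$, $K$, $\eta$ or the entry laws. Each statement is asserted for sufficiently small $\eta$ and large $n$. In particular, we may assume that each $\mathsf P$ we meet is at most $n^{1/10}$.

A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in its parameters. It holds *w.o.p. on* an event if the probability that the event occurs and the statement fails is this small. Put $\mathcal M_K=\{\mathsf m\le K\}$. A Borel function, possibly depending on $n$, is *tame* if $|f(u)|\le(K+|u|)^C$.

**Lemma 4.4** (Truncation). *Fix $b\ge1$ and let $\sigma=K^b/\sqrt n$. Each normalized entry $X$ has a function $\bar X$ with mean 0, variance 1, $|\bar X|\le1/\sigma$ and $\mathbb E\bar X^4\le K^2$, such that the following holds for the matrices $\bar W=(\bar X/\sqrt n)$. W.o.p. on $\mathcal M_K$, for all symbols $U$ and all $x\in\mathbb R^n$,*
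$$\|U\|\le\mathsf P,\qquad|(U-\bar U)x|\le\mathsf P\|x\|_\infty.$$

*Proof.* Let $B=1/(4\sigma)\le\sqrt n$. By (6),
$$\mathbb EX^4\mathbf 1_{|X|\le B}\le K,\qquad\mathbb E|X|^i\mathbf 1_{|X|>B}\le KB^{i-4}\quad(i=0,1,2).$$
So $X\mathbf 1_{|X|\le B}$ has mean $\mu=O(\mathsf Pn^{-3/2})$ and standard deviation $s=1+O(\mathsf P/n)$. Its standardization $\bar X$ has the stated bounds, and
$$X-\bar X=X\mathbf 1_{|X|>B}+\big[(s-1)\bar X+\mu\big].$$
This splits $W-\bar W$ into two matrices.

By Chernoff's bound, the first has at most $\mathsf P$ nonzero entries w.o.p. Each is at most $K$ in absolute value on $\mathcal M_K$. By Bernstein's bound, $\|\bar W\|\le K$ w.o.p., so $\bar W$ has Frobenius norm at most $K\sqrt n$. The second matrix therefore has Frobenius norm at most $\mathsf P/\sqrt n$. Both claims follow. ∎

Let $Z,Z^1,Z^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^k$. For $z\in\mathbb R^{n\times k}$ and $\Psi:(\mathbb R^k)^{r+1}\to\mathbb R$, put
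$$\Delta_\Psi(z)=\max_\alpha\big|\langle\Psi(z_\alpha;z_{\beta_1};\dots;z_{\beta_r})\rangle_\beta-\mathbb E_{Z^1,\dots,Z^r}\Psi(z_\alpha;Z^1;\dots;Z^r)\big|.$$

**Lemma 4.5** (Gaussian Averages). *Let $\Psi$ be tame, and let $R=K^a$ with $a\ge1$ fixed. For all $\lambda\ge1$,*
$$\gamma\big\{\|z\|_\infty\le R,\ \Delta_\Psi(z)>\lambda/\sqrt n\big\}\le2ne^{-\lambda^2/\mathsf P}.$$

*Proof.* Clip all entries of $z$ to $[-R,R]$, and condition on row $\alpha$. Changing one other row changes the average by at most $\mathsf P/n$.

The conditional mean of the average is within $\mathsf P/n$ of the expectation in $\Delta_\Psi$. Indeed, only a fraction $O(1/n)$ of the tuples $(\alpha,\beta_1,\dots,\beta_r)$ contain a repetition. Clipping the $Z^i$ changes the expectation by at most $\mathsf Pe^{-R^2/4}$, by Cauchy–Schwarz. Apply McDiarmid's inequality and sum over $\alpha$. ∎

## 4.4 Conditioning without Gaussianity

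Let $k_0$ be the number of initial vectors; we may assume $k_0\ge1$. A *frame* assigns to each $j=k_0+1,\dots,k$ a symbol $U_j$ and a function $f_j$ of $Z_1,\dots,Z_{j-1}$. Functions with the same symbol must be orthonormal in $L^2(\gamma)$. Put
$$I_j=\{i<j:U_i=U_j^\top\},\qquad G_j=Z_j+\sum_{i\in I_j}\mathbb E[Z_if_j]\,f_i.$$

**Theorem 4.6.** *Assume (6), and take a frame of tame functions. On an extension of the probability space there is a random $z\in\mathbb R^{n\times k}$ with a Lebesgue density, whose first $k_0$ columns are $\mathbf x^0$, such that:*

1. *W.o.p. $\|z\|_\infty\le\mathsf P$. For each tame $\Psi$ of a prescribed exponent, w.o.p. $\Delta_\Psi(z)\le\mathsf P/\sqrt n$.*
2. *W.o.p. on $\mathcal M_K$, we have $|U_jf_j(z)-G_j(z)|\le\mathsf P$ for every $j$.*

*Proof.* We will choose exponents in the order $a_{k_0},b_{k_0},\dots,a_k,b_k$, then the exponent $b$ of Lemma 4.4, and finally $\eta$.

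**Construction.** For $j\ge k_0$, let $\mathcal G_j$ be the set of histories $z^{\le j}$ such that:

- $z^{<j}\in\mathcal G_{j-1}$, if $j>k_0$;
- $\|z^{\le j}\|_\infty\le K^{a_j}$;
- $|(\varphi(z),\varphi'(z))_n-\mathbb E\varphi\varphi'|\le K^{b_j}/\sqrt n$ for all $\varphi,\varphi'$ among the $Z_i$ with $i\le j$ and the $f_i$ with $i\le j+1$.

Suppose $z^{<j}\in\mathcal G_{j-1}$. The vectors $f_i(z)$ with $i\le j$ and $U_i=U_j$ have Gram matrix $I+O(\mathsf P/\sqrt n)$ for $(\cdot,\cdot)_n$. Gram–Schmidt turns them into orthonormal vectors $q_i$, with
$$\|q_j-f_j(z)\|_\infty\le\mathsf P/\sqrt n,\qquad\|q_j\|_\infty\le\mathsf P.\tag{7}$$
Let $P_j=\sum_{i\in I_j}q_iq_i^\top/n$, an orthogonal projection.

Take fresh independent matrices $V_j$ with iid uniform entries $\pm n^{-1/2}$, and fresh standard Gaussian vectors $\zeta^j$. Let $\omega$ list the entries of all $\sqrt n\,\bar W$ and $\sqrt n\,V_j$. Define
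$$A_j\omega=\sqrt{1-\sigma^2}\,\big[(I-P_j)\bar U_jq_j+P_jV_j\mathbf 1\big],\qquad z^j=A_j\omega+\sigma\zeta^j.\tag{8}$$
If $z^{<j}\notin\mathcal G_{j-1}$, set $A_j=0$ instead. The noise ensures that $z$ has a density.

**Flatness.** Fix a history in $\mathcal G_{j-1}$. The blocks $A_i$ with $i\le j$ are then deterministic, and $A_jA_i^\top$ is the covariance of $A_j\omega$ and $A_i\omega$ under the unconditioned law of $\omega$. For deterministic $q,q'$,
$$\mathbb E(\bar Uq)(\bar Uq')^\top=(q,q')_nI,\qquad\mathbb E(\bar Uq)(\bar U^\top q')^\top=q'q^\top/n.$$
This gives $A_jA_j^\top=(1-\sigma^2)I$. It also gives $A_jA_i^\top=0$ for $i<j$. If $U_i=U_j$, use $(q_i,q_j)_n=0$. If $U_i=U_j^\top$, use $(I-P_j)q_i=0$. Otherwise the two blocks involve disjoint coordinates of $\omega$.

Up to the factor $\sqrt{1-\sigma^2}$, each nonzero column of $A_j$ is $(I-P_j)e_\alpha q_{j,\beta}/\sqrt n$ or $P_je_\alpha/\sqrt n$. Also $\|P_je_\alpha\|_1\le\sum_{i\in I_j}\|q_i\|_\infty$.

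So the stack up to $A_j$ is flat, and each row of $\pm A_j$ is a probe for the preceding stack. This holds for a power $R\ge\max(K^2,K^{a_{j-1}})$ of $K$ determined by the exponents of $\mathcal G_{j-1}$.

**Induction.** We show that $z^{\le j}\in\mathcal G_j$ w.o.p. For $j=k_0$, take $a_j=1$ and use Lemma 4.5 with $b_j$ large.

For $j>k_0$, apply Theorem 4.3 to the first $j-1$ columns, with the initial vectors playing the role of $z^0$. Take $E=\mathcal G_{j-1}$, and take a row of $\pm A_j$ as the probe. Markov's inequality gives
$$\mathbb P\big(z^{<j}\in\mathcal G_{j-1},\ \|A_j\omega\|_\infty>R^C+K\big)\le2ne^{-K}.$$
Since $\|\zeta^j\|_\infty\le K$ w.o.p., the second condition of $\mathcal G_j$ holds w.o.p. for a suitable $a_j$.

Next enlarge $R$ to at least $K^{a_j}$. Let $E$ be the set where the first two conditions of $\mathcal G_j$ hold and the third fails. Lemma 4.5 gives $\gamma(E)\le Cn\exp(-K^{2b_j}/\mathsf P)$, where $\mathsf P$ does not involve $b_j$. Apply Theorem 4.3 to the first $j$ columns with probe 0. For $b_j$ large, it gives $\mathbb P(z^{\le j}\in E)\le e^{-K}$.

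None of these exponents depends on $b$. We can therefore choose $b$, and then $\eta$, so that (2) holds for each of the finitely many $R$ used. One more application of Lemma 4.5 and Theorem 4.3, to the part of $\mathcal G_k$ where $\Delta_\Psi$ is large, proves 1.

**The matrix products.** Work w.o.p. on $\mathcal M_K$, and write $x\approx y$ for $|x-y|\le\mathsf P$. The matrix $V_j$ is independent of $z^{<j}$. Given that history, each $q_i^\top V_j\mathbf 1/\sqrt n$ with $i\in I_j$ is a Rademacher sum of variance 1. So $P_jV_j\mathbf 1\approx0$ by Hoeffding's inequality. Also $\sigma\zeta^j\approx0$ and $\sigma^2z^j\approx0$. Thus (8) gives
$$(I-P_j)\bar U_jq_j\approx z^j.\tag{9}$$

Let $i\in I_j$. The range of $P_i$ is spanned by earlier vectors $q_l$ with symbol $U_j$, so $P_iq_j=0$. Use (9) at index $i$, then (7), then the definition of $\mathcal G_k$:
$$(q_i,\bar U_jq_j)_n=\big((I-P_i)\bar U_iq_i,\,q_j\big)_n=\mathbb E[Z_if_j]+O(\mathsf P/\sqrt n).$$
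Hence $P_j\bar U_jq_j\approx\sum_{i\in I_j}\mathbb E[Z_if_j]f_i(z)$. Adding (9) gives $\bar U_jq_j\approx G_j(z)$. Finally, $\bar U_jq_j\approx U_jq_j\approx U_jf_j(z)$ by Lemma 4.4 and (7). ∎

## 4.5 Kets as an Approximate Run

Fix a deterministic value $\theta$ of the initial scalars. We build a frame and realize each ket as a function $F_x(Z)$. The initial kets are $Z_1,\dots,Z_{k_0}$. For Avg and OuterNonlin we follow Definition 2.3.

At an instruction $Ux$, project $F_x$ orthogonally away from the existing $f_j$ with symbol $U$. If the residual is nonzero in $L^2(\gamma)$, call its norm a *pivot*. Normalize it, and append it to the frame with symbol $U$ and a new Gaussian coordinate. In either case
$$F_x=\sum_{j:U_j=U}t_jf_j\quad\text{almost everywhere},\qquad t_j=\mathbb E[f_jF_x].$$
Define
$$F_{Ux}=\sum_{j:U_j=U}t_jG_j=\sum_{j:U_j=U}t_jZ_j+\sum_{i:U_i=U^\top}\mathbb E[Z_iF_x]\,f_i.\tag{10}$$
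The sums run over the indices created so far. The second equality uses $\mathbb E[Z_if_j]=0$ for $i>j$.

The first sum on the right has the covariances required by Hat. To check Dot, let $f$ and $Z'$ be the row vectors of the $f_i$ and $Z_i$ with symbol $U^\top$. Then $|\mathbf y\rangle=fT$ and $|\widehat{U^\top\mathbf y}\rangle=Z'T$ for a matrix $T$ of full row rank. Since $T(T^\top T)^+T^\top=I$, the second sum is the Dot term.

Suppose the nonlinearities are pseudo-Lipschitz, $|\theta|\le K$, and every pivot is at least $1/K$. Induction along the program shows that $|\mathring{\mathbf c}(\theta)|\le\mathsf P$, and that all $F_x$, $f_j$ and $\psi(F_{\mathbf x};\dots;F_{\mathbf x};\mathring{\mathbf c}(\theta))$ are tame. The same holds under (1) with $\theta=0$, because these are then fixed polynomially bounded functions.

A *$\delta$-run from $\theta$* is an assignment of values to the vectors and scalars of the program such that:

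- its initial vectors are $\mathbf x^0$, and its initial scalars are within $\delta/\sqrt n$ of $\theta$;
- each Avg instruction holds up to $\delta/\sqrt n$;
- each other instruction holds up to $\delta$ in Euclidean norm.

The exact run is the 0-run.

**Proposition 4.7.** *In either tame case above, w.o.p. on $\mathcal M_K$, the values $F_x(z)$ and $\mathring{\mathbf c}(\theta)$ form a $\mathsf P$-run from $\theta$ with all entries bounded by $\mathsf P$.*

*Proof.* Theorem 4.6(1) bounds the entries and handles Avg and OuterNonlin. Since $z$ has a density, $F_x(z)=\sum_jt_jf_j(z)$ almost surely at each MatMul. Also $|t_j|\le\mathsf P$. So Theorem 4.6(2) and (10) handle MatMul. ∎

## 4.6 Rates

In this section and the next, the nonlinearities are pseudo-Lipschitz.

**Lemma 4.8** (Stability). *Let $(\tilde{\mathbf x},\tilde{\mathbf c})$ be a $\delta$-run and $(\mathbf x,\mathbf c)$ the exact run from the same $\theta$. Let $M\ge2$ bound every $\|W\|$ and every entry of the $\delta$-run. Suppose either that $\delta\le M$, or that $M$ also bounds the entries of the exact run. Then every vector and scalar satisfies*
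$$|x-\tilde x|\le M^C\delta,\qquad|c-\tilde c|\le M^C\delta/\sqrt n.$$

*Proof.* Induct along the program. Avg and MatMul are immediate. At an OuterNonlin, all earlier entries of both runs are at most $M^C$. When $\delta\le M$, this follows from the induction hypothesis. The two evaluations of the instruction then differ in row $\alpha$ by at most
$$M^C\big(|\mathbf x_\alpha-\tilde{\mathbf x}_\alpha|+\langle|\mathbf x_\beta-\tilde{\mathbf x}_\beta|\rangle_\beta+|\mathbf c-\tilde{\mathbf c}|\big).$$
Take the Euclidean norm over $\alpha$ and add $\delta$. ∎

**Proposition 4.9** (Finite-Width Bound). *Assume (6). Suppose $|\theta|\le K$ and every pivot at $\theta$ is at least $1/K$. Then w.o.p. on $\mathcal M_K\cap\{|\mathbf c^0-\theta|\le K/\sqrt n\}$,*
$$|\mathbf c-\mathring{\mathbf c}(\theta)|\le\mathsf P/\sqrt n.$$

*Proof.* The run in Proposition 4.7 is also a $\mathsf P$-run from $\mathbf c^0$. Apply Lemmas 4.4 and 4.8. ∎

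**Proof of Theorem 2.4(4, 5).** At $\theta=0$ the pivots are positive constants, so Proposition 4.9 applies for large $n$. We have
$$\mathbb P(\mathcal M_K^c)\le C\nu_p\,n^{2-p/2}K^{-p}.\tag{11}$$

Take $K=n^\eta$ and choose $p$ suitably. Then (11) tends to 0 if $p_*\ge4$, is summable if $p_*\ge6$, and is $O(n^{-D})$ for every $D$ if $p_*=\infty$. For nested matrices with $p_*\ge4$, the probabilities
$$\mathbb P\Big(\max_{\alpha,\beta\le2^{i+1}}|X_{\alpha\beta}|>2^{i(1/2+\eta)}\Big)$$
are summable in $i$. So in this case too, $\mathcal M_K$ holds for all large $n$ almost surely.

Since $\eta$ is arbitrarily small, part 4 follows in probability and almost surely. For $L^p$, use the crude deterministic bound
$$|\mathbf c|\le\big(2+n+\mathsf m+\|\mathbf x^0\|_\infty+|\mathbf c^0|\big)^C.\tag{12}$$
In case 3, each moment of the right side grows polynomially in $n$. Also $|\mathbf c^0|\le K/\sqrt n$ w.o.p., by Markov's inequality. The exceptional events therefore contribute negligibly.

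For part 5, take $K=\log^2n$, and $p=4$ or $p=6$ in (11). ∎

## 4.7 Slowly Converging Initial Scalars

Pivots can degenerate as $\theta\to0$. To handle this we need two lemmas that do not involve them.

**Lemma 4.10** (Delocalization). *Assume (6), and let $\theta$ be deterministic with $|\theta|\le K$. W.o.p. on $\mathcal M_K$, all entries of the exact run from $\theta$ are bounded by $\mathsf P$.*

*Proof.* Induct along the program. Only an entry $(Ux)_\alpha$ of a MatMul needs an argument. Let $x'$ be the value of $x$ when row $\alpha$ of $U$ is set to zero in all earlier uses of $U$ and $U^\top$. This change does not increase operator norms.

It alters a product $Uy$ by $e_\alpha(Uy)_\alpha$, and a product $U^\top y$ by a vector of norm at most $|y_\alpha|\|U\|$. By induction, the original run so far is thus a $\mathsf P$-run of the modified program. Lemma 4.8 gives $|x-x'|\le\mathsf P$, and hence $\|x'\|_\infty\le\mathsf P$. Now write
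$$(Ux)_\alpha=(\bar Ux')_\alpha+((U-\bar U)x')_\alpha+(U(x-x'))_\alpha.$$
The vector $x'$ is independent of row $\alpha$ of $U$, so Bernstein's inequality bounds the first term. Lemma 4.4 bounds the other two. Take a union bound over $\alpha$. ∎

**Lemma 4.11.** *The map $\theta\mapsto\mathring{\mathbf c}(\theta)$ is continuous and polynomially bounded.*

*Proof.* Let $H$ collect the initial kets and hat variables, and let $\Sigma$ be its covariance. We inductively write each ket as $\Phi_x(H)$, where $\Phi_x$ involves only the coordinates created so far and is pseudo-Lipschitz of degree independent of $\theta$. We require its constant, $|\Phi_x(0)|$, the entries of $\Sigma$, and $|\mathring{\mathbf c}|$ to be polynomially bounded in $\theta$.

Only Dot needs an argument. Gaussian integration by parts gives $\mathbb E[H\Phi(H)]=\Sigma\,\mathbb E\nabla\Phi(H)$ for each mollification $\Phi$ of $\Phi_x$, even if $\Sigma$ is singular. Let the mollification scale tend to 0 along a subsequence on which $\mathbb E\nabla\Phi(H)$ converges. Since $\Sigma$ is block diagonal by symbol, we obtain a polynomially bounded vector $\mathbf b$ with
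$$\langle\widehat{U^\top\mathbf y}|x\rangle=\langle\mathbf y|\mathbf y\rangle\mathbf b.\tag{13}$$
For any solution of (13), the Dot term equals $|\mathbf y\rangle\mathbf b$ almost surely. So we may take $\Phi_{Ux}=H_{Ux}+\Phi_{\mathbf y}\mathbf b$, which completes the induction.

Now let $\theta_i\to\theta$. Every subsequence has a further subsequence along which $\Sigma$, $\mathring{\mathbf c}$ and all the $\mathbf b$ converge. By Arzelà–Ascoli, we may assume that all $\Phi_x$ converge locally uniformly too. The uniform polynomial bounds let us pass to the limit in Avg, OuterNonlin, Hat and (13). These relations determine the scalars and the joint law of the kets recursively. So the limit of $\mathring{\mathbf c}(\theta_i)$ is $\mathring{\mathbf c}(\theta)$. ∎

**Proof of Theorem 2.4(1–3).** Add an initial scalar $\rho$. Replace each instruction $Ux$ by $U(x+\rho g)$, with a new initial vector $g$ each time. At $\rho=0$ this is the original program. Write $\mathring{\mathbf c}(\theta,\rho)$ for the limits of the original scalars in the new program.

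At each MatMul, $|g\rangle$ is independent of $|x\rangle$ and of the kets multiplied earlier. Hence every pivot is at least $|\rho|$.

Fix a small $\eta$ and put $K=n^\eta$ and $\rho=1/K$. Put $K_1=n^{\eta_1}$, with $\eta_1$ much smaller than $\eta$. Let $\Theta$ be a $1/n$-net of the ball $|\theta|\le K_1/2$, of polynomial cardinality. Apply Proposition 4.9 with $K$, and Lemmas 4.4 and 4.10 with $K_1$. W.o.p. on $\mathcal M_{K_1}$, simultaneously for all $\theta\in\Theta$:

- the scalars of the run from $(\theta,\rho)$ are within $K^C/\sqrt n$ of $\mathring{\mathbf c}(\theta,\rho)$;
- the operator norms, and all entries of the runs from $(\theta,\rho)$ and $(\theta,0)$, are at most $K_1^C$.

Suppose also that $|\mathbf c^0|\le K_1/2$, and choose $\theta\in\Theta$ within $1/n$ of $\mathbf c^0$. The second case of Lemma 4.8 compares the runs from $(\theta,\rho)$ and $(\theta,0)$. The first case compares those from $(\theta,0)$ and $(\mathbf c^0,0)$. Altogether,
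$$|\mathbf c-\mathring{\mathbf c}(\theta,\rho)|\le\frac{K^C}{\sqrt n}+\frac{K_1^C}K+\frac{K_1^C}n\le n^{-\eta/2}.\tag{14}$$

By Lemma 4.11, $\mathring{\mathbf c}(\theta,\rho)\to\mathring{\mathbf c}$ whenever $\mathbf c^0\to0$. Together with the estimates for $\mathcal M_{K_1}$ following (11), this proves parts 1 and 2.

In part 3, inequality (14) holds w.o.p. When it holds, Lemma 4.11 gives $|\mathbf c|\le C(1+|\mathbf c^0|)^C$. On the exceptional event, use (12). Every moment of $\mathbf c$ is thus bounded for large $n$, and part 1 upgrades to $L^p$ convergence. ∎

## 4.8 Proof of Theorem 2.6

Take $K=n^\eta$ and $\theta=0$, and put $\tilde x=F_x(z)$. Apply Theorem 4.6(1) to $|F_{\mathbf x}|^2$ and to each $\varphi\circ F_{\mathbf x}$, where $\varphi$ ranges over a countable convergence-determining family of continuous functions bounded by 1. By Borel–Cantelli, the empirical law of the rows $\tilde{\mathbf x}_\alpha$ almost surely converges to the law of $|\mathbf x\rangle$, weakly and with second moments.

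Bounded operator norms imply $\mathcal M_K$ for large $n$. So we may fix an outcome on which this convergence holds, $\mathbf c^0\to0$, the operator norms are bounded, and the conclusion of Proposition 4.7 holds for large $n$. We show by induction that
$$|x-\tilde x|=o(\sqrt n),\qquad c\to\mathring c.$$
Avg and MatMul are immediate.

For OuterNonlin, regard $\alpha,\beta_1,\dots,\beta_r$ as independent uniform indices, and put
$$T_n=(\mathbf x_\alpha;\mathbf x_{\beta_1};\dots;\mathbf x_{\beta_r};\mathbf c),\qquad\tilde T_n=(\tilde{\mathbf x}_\alpha;\tilde{\mathbf x}_{\beta_1};\dots;\tilde{\mathbf x}_{\beta_r};\mathring{\mathbf c}).$$
By induction, $(T_n,\tilde T_n)$ converges in law to $(T,T)$, where $T$ is the random point in the statement of the theorem. The continuous mapping theorem gives $\psi(T_n)-\psi(\tilde T_n)\to0$ in probability over the indices.

Let $B_\alpha=1+|\mathbf x_\alpha|+|\tilde{\mathbf x}_\alpha|$. The variables $B_\alpha^2$ are uniformly integrable, by the induction hypothesis and the convergence of second moments. By (1),
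$$\psi(T_n)-\psi(\tilde T_n)=D_{\alpha\beta}\,B_\alpha\prod_iB_{\beta_i}^2,$$
where $D_{\alpha\beta}$ is bounded and tends to 0 in probability. Cauchy–Schwarz gives
$$\Big\langle\big\langle\psi(T_n)-\psi(\tilde T_n)\big\rangle_\beta^2\Big\rangle_\alpha\le\langle B_\alpha^2\rangle_\alpha^r\,\Big\langle D_{\alpha\beta}^2B_\alpha^2\prod_iB_{\beta_i}^2\Big\rangle_{\alpha\beta}.$$
The right side tends to 0, because a product of independent uniformly integrable families is uniformly integrable. The remaining error in this instruction is at most $\mathsf P=o(\sqrt n)$, by Proposition 4.7. This completes the induction and proves the almost sure statement.

For convergence in probability, note that every subsequence has a further subsequence along which, almost surely, $\mathbf c^0\to0$ and the operator norms are bounded. The argument above applies along it. ∎
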